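# Joint Identification and Sensing with Noisy Feedback: A Sharp $(\log n)/n$ Threshold for Per-Symbol Distortion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao, Boche and Deppe bounded the rate of joint identification and sensing (JIDAS) with noisy feedback at a fixed per-symbol distortion. We determine how far this distortion can be lowered toward its minimum $D_0$ as the blocklength $n$ grows, when the constraint applies to every slot and every message. We consider finite memoryless channels with a unique best sensing input and a positive, finite capacity $\Gamma$ per unit of excess distortion. Under that input, the maximal correlation of output and feedback is assumed to lie strictly between 0 and 1. For arbitrarily small error probabilities, the threshold is
$$D_0+\frac{1-\eta}{\Gamma}\cdot\frac{\ln n}{n},$$
where $\eta$ is the strong data processing constant from the feedback to the output. With a smaller coefficient and small enough errors, even randomized codes have boundedly many messages. With a larger one, deterministic codes have $\exp(n^k)$ messages for every $k$. We also find the exact threshold for this growth at fixed error probabilities, and the corresponding law for message transmission.

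## I. Introduction

In identification (ID), introduced by Ahlswede and Dueck [1], the receiver decides only whether one message of its choice was sent. Feedback is valuable for this task because it gives both ends access to the channel noise. Ahlswede and Dueck found the ID capacities with noiseless feedback [2], and Ahlswede and Zhang gave bounds for noisy feedback [3].

In JIDAS the sender also uses the feedback to estimate the channel state. Noiseless feedback has been studied under a per-symbol distortion constraint [4] and under an average constraint [5]. Zhao, Boche and Deppe [6] treat noisy feedback under the per-symbol constraint, and they list the average constraint as a direction for further work.

These results concern rates at a fixed distortion $D$. If the forward capacity is positive, the randomized lower bound of [6] is positive for every $D>D_0$. If a single input $x_0$ attains $D_0$, nothing can be sent at $D=D_0$. The bounds do not locate the transition, since the randomized upper bound of [6] tends to $I(Y;Z|X=x_0)$ as $D\downarrow D_0$. We ask how much sensing accuracy must be given up before identification can begin.

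The obstacle is synchronization. Near $D_0$ the sender may rarely depart from $x_0$ in any given slot, so it has to signal at random times, which the receiver must find. Noisy feedback lets the sender choose times that the receiver can partly guess.

Under the assumptions in the abstract, our contributions are as follows:

1. We determine the threshold distortion for identification, including its constant, for deterministic and randomized codes.
2. We show that message transmission at this scale pays an overhead of $(1-\eta+o(1))\ln n$ nats.
3. We separate the two distortion criteria. At fixed errors, an excess of $O(1/n)$ suffices under the average constraint. It also suffices under the per-symbol constraint if the feedback is noiseless.

The closest earlier work is on asynchronous communication, where the starting time is imposed on the sender. Chandar, Tchamkerten and Wornell found the synchronization threshold [7]. Chandar, Tchamkerten and Tse [8] showed that, with a free idle symbol, uncertainty over $n$ starting times costs as much as $\ln n$ message nats at Verdú's capacity per unit cost [9]. The factor $1-\eta$ is known as the communication needed per nat of common randomness when samples are plentiful [10]–[12]. Our code combines these two ideas with a constant-length equality test of the kind developed in [13]–[15].

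The main new step is the converse. A general encoder need not send a burst or convey a starting time. It may also adapt to the feedback from its own signals, which can be more accurate than the feedback under $x_0$. We handle all such strategies by combining hypercontractivity [16] with a hybrid argument. As in the decision tree inequality of O'Donnell, Saks, Schramm and Servedio [17], the argument pairs the chance of touching a coordinate with its influence.

*Organization:* Section II gives the model and results. Sections III and IV prove achievability and the converse. Section V evaluates the example of [6], and Section VI concludes.

*Notation:* Alphabets are finite. Relative entropy, in nats, is written $\mathrm{KL}(\cdot\|\cdot)$. We put $[N]=\{1,\dots,N\}$ and $[u]^+=\max\{u,0\}$.

## II. System Model and Main Results

We use the model of [6]. The states $S_t$ are i.i.d. with law $P_S$. A memoryless channel $W(y,z|x,s)$ gives the output $Y_t$ to the receiver and the feedback $Z_t$ to the sender. We do not require $Z_t$ to be a degraded version of $Y_t$. Put
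$$\hat W(y,z|x)=\sum_sP_S(s)W(y,z|x,s),\qquad W_x(y)=\sum_z\hat W(y,z|x).$$
A feedback strategy chooses $X_t$ as a function of $Z^{t-1}$. The sender estimates $S_t$ optimally from $(X_t,Z_t)$, and $d^\star(x)$ denotes the expected distortion when $X_t=x$.

**Definition 1.** An $(n,N,\lambda_1,\lambda_2)$ randomized ID feedback (RIF) code assigns to each $i\in[N]$ a random feedback strategy and a set $\mathcal D_i\subset\mathcal Y^n$. With $P_i$ the law induced by message $i$, we require
$$P_i(Y^n\in\mathcal D_i)\ge1-\lambda_1,\qquad P_i(Y^n\in\mathcal D_j)\le\lambda_2\quad(j\ne i).$$
The code is deterministic (DIF) if the strategies are not random. It has per-symbol distortion $D$ if
$$\mathbb E_i[d(S_t,\hat S_t)]=\mathbb E_i[d^\star(X_t)]\le D\qquad\text{for all }t\in[n],\ i\in[N].\tag{1}$$

Let $x_0$ minimize $d^\star$. Put $D_0=d^\star(x_0)$ and define the *cost* $c(x)=d^\star(x)-D_0$. Let $\mu=\hat W(\cdot,\cdot|x_0)$, with marginals $\nu$ on $\mathcal Y$ and $\mu_Z$ on $\mathcal Z$. Let $\rho$ be its maximal correlation, the largest correlation between a function of $Y$ and a function of $Z$. Define
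$$\Gamma=\max_{x\ne x_0}\frac{\mathrm{KL}(W_x\|\nu)}{c(x)},\qquad 
\eta=\sup_{Q\ll\mu_Z,\ Q\ne\mu_Z}\frac{\mathrm{KL}(Q_Y\|\nu)}{\mathrm{KL}(Q\|\mu_Z)},\qquad \alpha^\star=\frac{1-\eta}{\Gamma},$$
where $Q_Y(y)=\sum_zQ(z)\mu(y|z)$.

**Assumption A.** The minimizer $x_0$ is unique, $0<\Gamma<\infty$, and $0<\rho<1$.

This holds, for example, if $x_0$ is unique, the forward capacity is positive, and $\mu$ is strictly positive and not a product. It implies $\rho^2\le\eta<1$ [16]. Since $\Gamma<\infty$, every $W_x$ is supported within the support of $\nu$, which we take to be $\mathcal Y$. Write $\nu_{\min}=\min_y\nu(y)$ and $c_{\min}=\min_{x\ne x_0}c(x)$.

Fix $\alpha>0$ and set
$$D_n=D_0+\alpha\frac{\ln n}{n}.$$
Fix $\lambda_1,\lambda_2>0$ with $\lambda_1+\lambda_2<1$. Let $N_{DIF}(n)\le N_{RIF}(n)$ be the largest sizes of codes with these errors and per-symbol distortion $D_n$.

**Theorem 1.** *Let Assumption A hold.*

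*(a) If $\alpha>(1-\lambda_1-\lambda_2)\alpha^\star$, then for every $k$ we have $\ln N_{DIF}(n)\ge n^k$ for all large $n$.*

*(b) If $\alpha<(1-\lambda_1-\lambda_2)\alpha^\star$, then there is a $k$ such that $\ln N_{RIF}(n)\le n^k$ for all large $n$.*

*(c) If $\alpha<(1-\lambda_1-\sqrt{\lambda_2})\alpha^\star$, then*
$$\limsup_{n\to\infty}N_{RIF}(n)\le\frac1{(1-\lambda_1-\alpha/\alpha^\star)^2-\lambda_2}.$$

When the errors must be arbitrarily small, as in the capacity definitions of [6], parts (a) and (c) meet at $\alpha^\star$. The dependence on the errors arises because (1) lets the sender save cost by sometimes staying silent. It disappears if the total budget also holds on every run.

**Theorem 2.** *Let Assumption A hold. Consider codes with per-symbol distortion $D_n$ that also satisfy $\sum_tc(X_t)\le\alpha\ln n$ with probability one.*

*(a) If $\alpha>\alpha^\star$, then for every $k$ and all large $n$ there is such a DIF code with $\ln N\ge n^k$.*

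*(b) If $\alpha<\alpha^\star$, the output law of every message of every such RIF code is within total variation $o(1)$ of $\nu^n$, uniformly. In particular, $N=1$ for all large $n$.*

For transmission, fix $\lambda\in(0,1)$. Let $M(n)$ be the largest size of a feedback code with disjoint decoding sets, maximal error $\lambda$ and per-symbol distortion $D_n$.

**Theorem 3.** *Under Assumption A, for both deterministic and randomized encoders,*
$$\lim_{n\to\infty}\frac{\ln M(n)}{\ln n}=\Big[\frac{\alpha\Gamma}{1-\lambda}-(1-\eta)\Big]^+.$$

**Remark 1.** Our deterministic codes use an input $x$ with $d^\star(x)>D_n$. They satisfy (1) because the feedback randomizes the times at which it is sent.

## III. Coding Scheme for the Achievability

### A. Signalling at a time chosen from the feedback

**Lemma 1.** *Let $R>0$ and $a>(1-\eta+R)/\Gamma$. For large $n$ there is a randomized feedback code with $\lceil n^R\rceil$ messages and the following properties.*

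1. *It sends $x_0$ in the first $3\lceil\sqrt n\rceil$ slots and ignores their outputs and feedback. Its private randomness takes at most $n$ values.*
2. *For every message, $\sum_tc(X_t)\le a\ln n$ always, and $\mathbb E\,c(X_t)\le a\ln n/n$ for all $t$.*
3. *The maximal error tends to zero. If $x_0$ is sent throughout, the decoder reports silence with probability tending to one.*

*Proof.* Let $x_1$ attain $\Gamma$. Choose $a'<a$, $\delta\in(0,1)$ and a law $Q$ whose ratio $\eta'=\mathrm{KL}(Q_Y\|\nu)/\mathrm{KL}(Q\|\mu_Z)$ satisfies
$$a'\Gamma>1-(1-\delta)\eta'+R.\tag{2}$$
Put
$$\ell=\Big\lfloor\frac{(1-\delta)\ln n}{\mathrm{KL}(Q\|\mu_Z)}\Big\rfloor,\qquad L=\Big\lfloor\frac{a'\ln n}{c(x_1)}\Big\rfloor,\qquad K=\Big\lfloor\frac n{\ln^2n}\Big\rfloor .$$

*Code construction:* The initial slots are followed by $K$ windows of length $\ell$, numbered $0,\dots,K-1$, in which $x_0$ is sent. So far $o(n)$ slots are used. Next comes an array of $L\times q$ slots, where $q$ is the largest prime that fits. By the prime number theorem, $q\sim n/L$.

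Let $r=\lfloor R\rfloor+1$. Assign distinct polynomials $F_m$ over $\mathbb F_q$, of degree at most $r$ and with zero constant term, to the messages $m$. This is possible because $q^r\ge\lceil n^R\rceil$. For $v\in\mathbb F_q$, the *pattern* of $(m,v)$ is the set of slots
$$\{(u,F_m(u)+v):u\in[L]\}.$$
Patterns of distinct pairs share at most $r$ slots.

*Encoding:* Fix an $\ell$-type $Q_\ell\ll Q$ within $O(1/\ell)$ of $Q$. Starting from a uniformly random window, the sender searches cyclically for the first window $J$ whose feedback has type $Q_\ell$. If there is none, $J$ is the starting window. It draws $U$ uniformly from $\{0,\dots,\lfloor q/K\rfloor-1\}$ and sets $v=J+KU$. It sends $x_1$ on the pattern of $(m,v)$ and $x_0$ elsewhere.

By cyclic symmetry $J$ is uniform. Since $q/K\to\infty$, each slot carries $x_1$ with probability at most $1/(K\lfloor q/K\rfloor)=(1+o(1))L/n$. This gives properties 1 and 2.

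*Decoding:* A window is *marked* if its output type is within $\ell^{-1/3}$ of $Q_Y$. A triple $(m,j,u)$ *passes* if window $j$ is marked and the output type on the pattern of $(m,j+Ku)$ is within $L^{-1/3}$ of $W_{x_1}$. If exactly one triple passes, the decoder returns its message. Otherwise it reports silence.

*Error analysis:* Each window has feedback type $Q_\ell$ with probability $n^{-(1-\delta)+o(1)}$. So such a window exists with probability tending to one. Given the feedback, the outputs in the windows are independent with laws $\mu(\cdot|z)$. Chebyshev's inequality then shows that the true triple passes with probability tending to one.

The expected number of marked windows is at most $n^{1-(1-\delta)\eta'+o(1)}$, by the method of types. Condition on the windows and the sender's randomness. A false pattern contains at most $r$ slots carrying $x_1$, so its outputs pass the type test with probability at most $\nu_{\min}^{-r}n^{-a'\Gamma+o(1)}$. Since $q/K=n^{o(1)}$, the expected number of false triples that pass is at most
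$$n^{R+1-(1-\delta)\eta'-a'\Gamma+o(1)}.$$
This tends to zero by (2). The same bound covers all triples when the sender is silent. ∎

### B. A tag of constant length

Equality can be tested with constant communication from imperfectly shared randomness [13], [14]. Kundu and Lalonde [15] showed that a number of samples equal to any positive power of the input length suffices. We include a proof of the form we need.

**Lemma 2.** *Let $\rho>0$, and fix an integer $k\ge1$ and $\epsilon>0$. Suppose that sender and receiver observe the $Z$ and $Y$ parts of $n_1$ samples of $\mu$. Then $\exp(\Omega(n_1^k))$ messages can be identified, with both errors at most $\epsilon$, by means of a tag from an alphabet whose size does not depend on $n_1$.*

*Proof.* Take $e(Y)$ and $e'(Z)$ with mean zero, variance one and correlation $\rho$. Split the samples into $G$ groups, each consisting of $k$ blocks of length $m=\lfloor n_1/(Gk)\rfloor$. By Hoeffding's inequality and greedy selection, there are at least $\exp(m^k/8)$ arrays $\sigma_i\in\{\pm1\}^{[m]^k}$ with $\langle\sigma_i,\sigma_j\rangle\le m^k/2$ for $i\ne j$. In each group define
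$$\zeta_i=m^{-k/2}\sum_{t\in[m]^k}\sigma_i(t)\prod_{u=1}^ke'(Z_{u,t_u}),\qquad 
\xi_j=m^{-k/2}\sum_{t\in[m]^k}\sigma_j(t)\prod_{u=1}^ke(Y_{u,t_u}).$$
Both have variance one, and $\mathbb E\zeta_i\xi_j=\rho^k\langle\sigma_i,\sigma_j\rangle/m^k$.

Let $\kappa_4=\max\{3,\mathbb Ee'(Z)^4\}$. Apply the inequality $\mathbb E(\sum_ta_te'(Z_t))^4\le\kappa_4(\sum_ta_t^2)^2$ one block at a time, together with Minkowski's inequality. This gives $\mathbb E\zeta_i^4\le\kappa_4^k$. Hence a fixed finite quantizer gives $\hat\zeta_i$ with $\|\hat\zeta_i-\zeta_i\|_2\le\rho^k/8$. The tag lists its $G$ values.

The product $\hat\zeta_i\xi_j$ has bounded variance. Its mean is at least $7\rho^k/8$ if $i=j$ and at most $5\rho^k/8$ otherwise. The receiver compares its average over the groups with $3\rho^k/4$. Chebyshev's inequality gives the claim for a large constant $G$. ∎

### C. Achievability proofs of Theorems 1–3

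*Identification:* Choose $p\in(1-\lambda_1-\lambda_2,1]$ and $a>\alpha^\star$ with $pa<\alpha$. For Theorem 2(a), take $p=1$.

The sender computes the tag of Lemma 2 from the first $\lceil\sqrt n\rceil$ slots. With probability $p$ it sends the tag by Lemma 1, applied with a small $R>0$. Otherwise it stays silent. If the receiver decodes a tag, it runs the test of Lemma 2. If not, it accepts with probability $w=\lambda_2/(\lambda_1+\lambda_2)$. The two errors are at most
$$(1-p)(1-w)+\epsilon+o(1)\qquad\text{and}\qquad(1-p)w+\epsilon+o(1).$$
For small $\epsilon$ these are below $\lambda_1$ and $\lambda_2$. Each slot has expected cost at most $pa\ln n/n$, and $\ln N=\Omega(n^{k/2})$ with $k$ arbitrary.

*Removing the coins:* Since $\rho>0$, neither $\mu_Z$ nor $\nu$ is a point mass. The sender's coins take at most $2n$ values. They can be simulated from the feedback in the second block of $\lceil\sqrt n\rceil$ slots, within total variation $2n(\max_z\mu_Z(z))^{\sqrt n}=o(1/n)$. The receiver simulates its coin from the outputs of the third block. Errors and expected costs change by $o(1/n)$, and the total cost remains at most $a\ln n$. This proves Theorems 1(a) and 2(a).

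*Transmission:* Let $0<R<\alpha\Gamma/(1-\lambda)-(1-\eta)$. Choose $p\in(1-\lambda,1]$ and $a>(1-\eta+R)/\Gamma$ with $pa<\alpha$. Use Lemma 1 with probability $p$, stay silent otherwise, and remove the coins as above. This proves the lower bound in Theorem 3. ∎

**Remark 2.** The factor $\ln n$ needs both the per-symbol constraint and the feedback noise. Fix $k$ and the errors. If (1) is averaged over $t$, the tag can be sent in a constant number of fixed slots, so distortion $D_0+O(1/n)$ suffices. If instead $Z=Y$ and $\nu$ is not a point mass, both ends can compute the same nearly uniform $v\in\mathbb F_q$ from the second block. A constant $L$ then carries the tag, and (1) holds with $D=D_0+O(1/n)$.

## IV. Converse Proof

We show that below the threshold the receiver cannot see the sender's departures from $x_0$. It can only guess, from the noise that the two ends share, whether the sender stayed within its budget.

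### A. Preliminaries

Norms of functions on $\mathcal Y^n$ and $\mathcal Z^n$ refer to $\nu^n$ and $\mu_Z^n$. Let $E_t$ average over coordinate $t$. Put $\Delta_t=I-E_t$ and $\Delta_U=\prod_{t\in U}\Delta_t$. Every function is the orthogonal sum of its *degree-$l$ parts*
$$\chi^{=l}=\sum_{|U|=l}\Delta_U\prod_{t\notin U}E_t\,\chi ,$$
and
$$\sum_{|U|=u}\|\Delta_U\chi\|_2^2=\sum_l\binom lu\|\chi^{=l}\|_2^2.\tag{3}$$
Let $Tf(y^n)=\mathbb E_{\mu^n}[f(Z^n)\mid Y^n=y^n]$. Its adjoint $T^*$ is conditional expectation given $Z^n$. Both operators are tensor powers. Hence they preserve degrees and have norm at most $\rho^l$ on degree $l$.

The next lemma is a known link between $\eta$ and hypercontractivity [11], [16].

**Lemma 3.** *Let $\bar\eta\in(\eta,1)$. For all sufficiently small $\theta>0$, all $n$ and all $f\ge0$,*
$$\|Tf\|_{1+\theta}\le\|f\|_{1+\bar\eta\theta}.$$

*Proof.* The inequality tensorizes by Minkowski's inequality, so take $n=1$ and $\mathbb Ef=1$. Then $f$ and $Tf$ are probability densities bounded by a constant. For such a density $h$, the inequality $x\ln^2x\le(x-1)^2$ gives
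$$\mathbb Eh^{1+\theta}=1+\theta\,\mathbb E[h\ln h]+O(\theta^2\operatorname{Var}h).$$
Since $0\le\mathbb E[h\ln h]\le\operatorname{Var}h$, it follows that $\ln\|h\|_{1+\theta}=\theta\,\mathbb E[h\ln h]+O(\theta^2\operatorname{Var}h)$.

By the definition of $\eta$, $\mathbb E[Tf\ln Tf]\le\eta\,\mathbb E[f\ln f]$. By Pinsker's inequality, $\operatorname{Var}Tf\le\operatorname{Var}f=O(\mathbb E[f\ln f])$. Therefore
$$\ln\|f\|_{1+\bar\eta\theta}-\ln\|Tf\|_{1+\theta}\ge\big(\theta(\bar\eta-\eta)-O(\theta^2)\big)\mathbb E[f\ln f]\ge0.\qquad∎$$

*A coupling:* Let $(Y_t^\circ,Z_t^\circ)$ be i.i.d. with law $\mu$. Independently, for each $t$ and each $x\ne x_0$, draw a pair with law $\hat W(\cdot,\cdot|x)$. Let $\omega$ consist of these extra pairs and the encoder's randomness. At time $t$ the channel delivers $(Y_t^\circ,Z_t^\circ)$ if $X_t=x_0$, and the extra pair indexed by $(t,X_t)$ otherwise. This produces the correct law.

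The output $Y=Y^n$ is thus $Y^\circ$ overwritten on the set $V=\{t:X_t\ne x_0\}$. The set $V$, the values $Y_V$ and the whole feedback sequence are functions of $(\omega,Z^\circ)$.

**Lemma 4.** *There are constants $K_0\ge1$ and $\kappa<1$, depending only on $\mu$, with the following property. Suppose that $|V|\le b$ always, that the event $A$ is determined by $(\omega,Z^\circ)$, and that $\chi=\chi^{=l}$. Then*
$$|\mathbb E[1_A\chi(Y)]|\le K_0^b\kappa^l\|\chi\|_2 .$$
*The same bound holds with $Y^\circ$ in place of $Y$.*

*Proof.* Let $O_{t,y}$ be the operator that fixes argument $t$ to the value $y$. For $y\in\mathcal Y^U$ put $\chi_{U,y}=\prod_{t\in U}(O_{t,y_t}-I)\chi$. Expanding the product of the operators $O_{t,Y_t}$ over $t\in V$ gives
$$\chi(Y)=\sum_{U\subset V}\chi_{U,Y_U}(Y^\circ).$$
Condition on $(\omega,Z^\circ)$ and apply the Cauchy–Schwarz inequality:
$$|\mathbb E[1_A\chi(Y)]|^2\le2^b\sum_{|U|\le b}\ \sum_{y\in\mathcal Y^U}\|T^*\chi_{U,y}\|_2^2 .$$

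We have $O_{t,y}-I=(O_{t,y}-I)\Delta_t$, and this operator has squared norm at most $4/\nu_{\min}$. Also, $\chi_{U,y}$ has no part of degree below $l-|U|$. Put $K_1=4|\mathcal Y|/\nu_{\min}$ and $\tau=(1-\rho^2)/2$. By (3), the double sum is at most
$$\sum_{u\le\min\{b,l\}}\binom luK_1^u\rho^{2(l-u)}\|\chi\|_2^2\le(K_1/\tau)^b(\rho^2+\tau)^l\|\chi\|_2^2 .$$
Take $K_0^2=2K_1/\tau$ and $\kappa^2=\rho^2+\tau$. For $Y^\circ$, only the term $U=\emptyset$ occurs. ∎

### B. The main estimate

**Lemma 5.** *Let $R\ge0$ and $0<a<(1-\eta+R)/\Gamma$. There is a sequence $\epsilon_n\to0$ with the following property. Take any random feedback strategy with $\mathbb E\,c(X_t)\le\alpha\ln n/n$ for all $t$. Put*
$$A=\Big\{\sum_tc(X_t)\le a\ln n\Big\},\qquad f=\Pr(A\mid Z^\circ).$$
*Then every set $\mathcal D$ with $\nu^n(\mathcal D)\le n^{-R}$ satisfies*
$$\big|\Pr(A,\ Y\in\mathcal D)-\mathbb E_{\nu^n}[1_{\mathcal D}\,Tf]\big|\le\epsilon_n .$$

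*Proof.* Since $\mathbb E_{\nu^n}[1_{\mathcal D}Tf]=\Pr(A,\ Y^\circ\in\mathcal D)$, the task is to compare $Y$ with $Y^\circ$ on $A$.

Stop the strategy when its next input would take the total cost above $a\ln n$, and send $x_0$ from then on. The event $A$ is the event that it is never stopped, and on $A$ the run is unchanged. We work with the stopped strategy. For every feedback sequence its cost is at most $a\ln n$. Moreover,
$$|V|\le b:=\frac{a\ln n}{c_{\min}},\qquad \Pr(t\in V)\le\pi:=\frac{\alpha\ln n}{c_{\min}n}.$$

Define
$$\Gamma_\theta=\max_{x\ne x_0}\frac1{\theta c(x)}\ln\sum_y\nu(y)\Big(\frac{W_x(y)}{\nu(y)}\Big)^{1+\theta}.$$
As $\theta\downarrow0$, this tends to $\Gamma$. So we can fix $\bar\eta\in(\eta,1)$, $\theta\in(0,1]$ and $\delta>0$ such that Lemma 3 applies and
$$a\Gamma_\theta-\frac{1-\bar\eta}{1+\bar\eta\theta}\le R-2\delta.\tag{4}$$
Put $p=1+\theta$. Its conjugate exponent is $p'=p/\theta\ge2$.

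*Step 1: Smoothing the decoder.* Let $\gamma=n^{-\delta}$ and $H=\prod_t(I-\gamma\Delta_t)$. This Markov operator resamples each coordinate with probability $\gamma$, and it multiplies degree $l$ by $(1-\gamma)^l$. For an integer $m$ put
$$\psi=1_{\mathcal D}-(I-H)^m1_{\mathcal D}.$$
The degree-$l$ part of $1_{\mathcal D}-\psi$ has norm at most $(\gamma l)^m$. By Lemma 4, replacing $1_{\mathcal D}$ by $\psi$ changes each of $\mathbb E[1_A1_{\mathcal D}(Y)]$ and $\mathbb E[1_A1_{\mathcal D}(Y^\circ)]$ by at most
$$K_0^b\,n^{-\delta m}\sum_{l\ge0}l^m\kappa^l .$$
Here $K_0^b$ is a fixed power of $n$. Fix $m$ so large that this expression tends to zero.

We have $|\psi|\le2^m$. The map $1_{\mathcal D}\mapsto\psi$ multiplies degree $l$ by a number between $0$ and $m(1-\gamma)^l$. Since $l(1-\gamma)^{2l}\le1/\gamma$, equation (3) gives $\sum_t\|\Delta_t\psi\|_2^2\le m^2\nu^n(\mathcal D)/\gamma$. As $\Delta_t\psi$ is bounded and $p'\ge2$, we obtain
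$$\sum_t\|\Delta_t\psi\|_{p'}^{p'}=O(n^{\delta-R}).\tag{5}$$

*Step 2: Undoing the overwrites in time order.* Define
$$Y^{[t]}=(Y_1^\circ,\dots,Y_{t-1}^\circ,Y_t,\dots,Y_n),$$
so that $Y^{[1]}=Y$ and $Y^{[n+1]}=Y^\circ$. If $t\notin V$, then $Y^{[t]}=Y^{[t+1]}$.

The event $\{t\in V\}$ is decided before time $t$. On this event the run never uses $(Y_t^\circ,Z_t^\circ)$, so neither $A$ nor $Y^{[t]}$ depends on that pair. Averaging over $Y_t^\circ$ gives
$$\mathbb E\big[1_A\big(\psi(Y^{[t]})-\psi(Y^{[t+1]})\big)\big]=\mathbb E\big[1_A1_{\{t\in V\}}(\Delta_t\psi)(Y^{[t]})\big].$$
Let $g_t(y)=\Pr(t\in V,\ Y^{[t]}=y)/\nu^n(y)$. Summing over $t$ and using Hölder's inequality,
$$\big|\mathbb E[1_A(\psi(Y)-\psi(Y^\circ))]\big|\le\Big(\sum_t\|g_t\|_p^p\Big)^{1/p}\Big(\sum_t\|\Delta_t\psi\|_{p'}^{p'}\Big)^{\theta/p}.\tag{6}$$

*Step 3: The past.* Write $g_t(y)=h_t(y^{t-1})\,k_t(y_t^n\mid y^{t-1})$, where
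$$h_t(y^{t-1})=\Pr\big(t\in V\mid (Y^\circ)^{t-1}=y^{t-1}\big).$$
The factor $k_t$ is the density of $Y_t^n$ with respect to $\nu^{n-t+1}$, conditional on $t\in V$ and $(Y^\circ)^{t-1}=y^{t-1}$.

The first $t-1$ coordinates of $Y^{[t]}$ contain no overwrites. Therefore $h_t=Tf_t$ with $f_t=\Pr(t\in V\mid (Z^\circ)^{t-1})$, however the encoder used the feedback from its earlier signals. Since $0\le f_t\le1$ and $\mathbb Ef_t\le\pi$, Lemma 3 gives
$$\|h_t\|_p^p\le\pi^{p/(1+\bar\eta\theta)}=\pi^{\,1+\theta(1-\bar\eta)/(1+\bar\eta\theta)}.\tag{7}$$

*Step 4: The future.* Condition further on the encoder's randomness and on all variables with time index below $t$. What remains is a deterministic strategy of cost at most $a\ln n$.

Compare its run with a reference run in which $Y_u$ is drawn from $\nu$, and $Z_u$ is then drawn from the conditional law $\hat W(z|X_u,Y_u)$. Where this conditional law is undefined, choose it arbitrarily. The likelihood ratio of the two runs is
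$$\Lambda=\prod_{u\ge t}\frac{W_{X_u}(Y_u)}{\nu(Y_u)}.$$
In the reference run, each factor $(W_{X_u}(Y_u)/\nu(Y_u))^pe^{-\theta\Gamma_\theta c(X_u)}$ has conditional mean at most one given the past. Hence $\mathbb E_{\rm ref}\Lambda^p\le n^{\theta a\Gamma_\theta}$.

The reference outputs are i.i.d. with law $\nu$, so the true output density is $\mathbb E_{\rm ref}[\Lambda\mid Y_t^n]$. The density $k_t(\cdot\mid y^{t-1})$ is a mixture of such densities. By Jensen's inequality,
$$\|k_t(\cdot\mid y^{t-1})\|_p^p\le n^{\theta a\Gamma_\theta}.\tag{8}$$

*Step 5: Combining the bounds.* Since $\pi=n^{-1+o(1)}$, equations (4), (7) and (8) give
$$\sum_t\|g_t\|_p^p\le n^{\theta(R-2\delta)+o(1)}.$$
Together with (5), this bounds (6) by $n^{-\delta\theta/p+o(1)}$. Adding the two errors from Step 1 proves the lemma. All the bounds are uniform in the strategy and in $\mathcal D$. ∎

### C. Converse proofs of Theorems 1–3

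Markov's inequality gives $\Pr(A^c)\le\alpha/a$. Apply Lemma 5 to message $i$ and write $\phi_i$ for the resulting function $Tf$, which takes values in $[0,1]$. For every $\mathcal D$ with $\nu^n(\mathcal D)\le n^{-R}$,
$$\mathbb E_{\nu^n}[1_{\mathcal D}\phi_i]-\epsilon_n\ \le\ P_i(Y\in\mathcal D)\ \le\ \mathbb E_{\nu^n}[1_{\mathcal D}\phi_i]+\frac\alpha a+\epsilon_n.\tag{9}$$
For identification we take $R=0$. Then (9) holds for all sets and any $a\in(0,\alpha^\star)$.

*Theorem 1(b):* Choose $a<\alpha^\star$ and $\epsilon>0$ with $\alpha/a+3\epsilon<1-\lambda_1-\lambda_2$. Choose $l_0$ with $\rho^{l_0}\le\epsilon$. Each $\phi_i$ is within $\epsilon$ in $L^2$ of its projection onto degrees at most $l_0$. These projections lie in the unit ball of a space of dimension at most $(n|\mathcal Y|)^{l_0}$.

Suppose that $\ln N>(n|\mathcal Y|)^{l_0}\ln(3/\epsilon)$. By a volume bound, two projections are within $\epsilon$ of each other. So $\|\phi_i-\phi_j\|_2\le3\epsilon$ for some $i\ne j$, and (9) gives
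$$1-\lambda_1-\lambda_2\le P_i(Y\in\mathcal D_i)-P_j(Y\in\mathcal D_i)\le3\epsilon+\alpha/a+2\epsilon_n .$$
This is false for large $n$, so (b) holds with $k=l_0+1$.

*Theorem 1(c):* Choose $a<\alpha^\star$ such that $w=1-\lambda_1-\alpha/a$ exceeds $\sqrt{\lambda_2}$. Put $u_i=1_{\mathcal D_i}\phi_i\in[0,1]$. By (9), with expectations under $\nu^n$,
$$\mathbb Eu_i\ge w-\epsilon_n,\qquad \mathbb Eu_iu_j\le\mathbb E[1_{\mathcal D_j}\phi_i]\le\lambda_2+\epsilon_n\quad(i\ne j).$$
For large $n$ it follows that
$$N^2(w-\epsilon_n)^2\le\mathbb E\Big(\sum_iu_i\Big)^2\le N+N^2(\lambda_2+\epsilon_n).$$
Solve for $N$, let $n\to\infty$, and then let $a\uparrow\alpha^\star$.

*Theorem 2(b):* Apply Lemma 5 with $R=0$ and $a=\alpha$. The event $A$ has probability one, so $Tf=1$. Every output law is therefore within total variation $\epsilon_n$ of $\nu^n$. Two messages would require $1-\lambda_1-\lambda_2\le2\epsilon_n$.

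*Theorem 3:* Suppose that $R>0$ and $M(n)\ge n^R$ for infinitely many $n$. The decoding sets are disjoint, so some message $i$ has $\nu^n(\mathcal D_i)\le n^{-R}$. For any $a<(1-\eta+R)/\Gamma$, equation (9) gives
$$1-\lambda\le n^{-R}+\alpha/a+\epsilon_n .$$
Letting $n\to\infty$ and then increasing $a$ gives $R\le\alpha\Gamma/(1-\lambda)-(1-\eta)$. ∎

## V. Example

The example of [6] has $Y=X\cdot S$ and $Z=Y\oplus N$ with Hamming distortion. Here $S$ and $N$ are independent Bernoulli variables with parameters $p_S$ and $p_N$. Take $0<p_N<p_S\le1/2$. Then $d^\star(1)=p_N$ and $d^\star(0)=p_S$. Assumption A holds with $x_0=1$, and
$$D_0=p_N,\qquad \alpha^\star=\frac{(1-\eta)(p_S-p_N)}{-\ln(1-p_S)}.$$
For $p_S=1/2$ the pair $(Y,Z)$ is doubly symmetric, so $\eta=(1-2p_N)^2$ [16]. The threshold distortion for small errors is then
$$p_N+2p_N(1-p_N)(1-2p_N)\,\frac{\log_2n}{n}.$$

At $p_N=0.1$ the excess is $0.144\,(\log_2n)/n$. For comparison, consider an encoder that uses the feedback only for estimation. Section IV does not use $\rho>0$, so it applies to this encoder with the same costs and with independent feedback, for which $\eta=0$. Such an encoder needs a coefficient of at least $0.4$.

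In general, $\eta$ cannot be replaced by $\rho^2$. Keep $p_S=1/2$, and let the feedback link erase $Y$ with probability $0.9$ instead of flipping it. Then $\rho^2=0.1$. Taking $Q$ to be a point mass on an unerased symbol gives $\eta\ge\ln2/\ln20>0.23$.

## VI. Conclusion

Under Assumption A and for arbitrarily small errors, the per-symbol distortion of JIDAS with a growing message set can be lowered to $D_0+(\alpha^\star+o(1))\ln n/n$ and no further. The excess pays for synchronization, and noisy feedback removes exactly the fraction $\eta$ of this cost.

Our results do not determine the capacity–distortion function at fixed $D>D_0$. For fixed errors, they also leave open where the code size first becomes unbounded between the thresholds in Theorem 1(b) and (c). The second-order term of the threshold is a further question.

## References

[1] R. Ahlswede and G. Dueck, "Identification via channels," *IEEE Trans. Inf. Theory*, vol. 35, no. 1, 1989.

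[2] R. Ahlswede and G. Dueck, "Identification in the presence of feedback: A discovery of new capacity formulas," *IEEE Trans. Inf. Theory*, vol. 35, no. 1, 1989.

[3] R. Ahlswede and Z. Zhang, "New directions in the theory of identification via channels," *IEEE Trans. Inf. Theory*, vol. 41, no. 4, 1995.

[4] W. Labidi, Y. Zhao, C. Deppe, and H. Boche, "Joint identification and sensing for discrete memoryless channels," arXiv:2305.06627.

[5] V. Gholamian, M. A. Mross, R. Ferrara, E. A. Jorswieck, and C. Deppe, "Joint identification, transmission, and sensing over state-dependent channels with noiseless feedback," arXiv:2610.19784.

[6] Y. Zhao, H. Boche, and C. Deppe, "Joint identification and sensing with noisy feedback: A task-oriented communication framework for 6G," arXiv:2603.29649.

[7] V. Chandar, A. Tchamkerten, and G. Wornell, "Optimal sequential frame synchronization," *IEEE Trans. Inf. Theory*, vol. 54, no. 8, 2008.

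[8] V. Chandar, A. Tchamkerten, and D. Tse, "Asynchronous capacity per unit cost," *IEEE Trans. Inf. Theory*, vol. 59, no. 3, 2013.

[9] S. Verdú, "On channel capacity per unit cost," *IEEE Trans. Inf. Theory*, vol. 36, no. 5, 1990.

[10] R. Ahlswede and I. Csiszár, "Common randomness in information theory and cryptography, Part II: CR capacity," *IEEE Trans. Inf. Theory*, vol. 44, no. 1, 1998.

[11] V. Anantharam, A. Gohari, S. Kamath, and C. Nair, "On maximal correlation, hypercontractivity, and the data processing inequality studied by Erkip and Cover," arXiv:1304.6133.

[12] V. Guruswami and J. Radhakrishnan, "Tight bounds for communication-assisted agreement distillation," in *Proc. Computational Complexity Conference*, 2016.

[13] M. Bavarian, D. Gavinsky, and T. Ito, "On the role of shared randomness in simultaneous communication," arXiv:1508.06395.

[14] C. L. Canonne, V. Guruswami, R. Meka, and M. Sudan, "Communication with imperfectly shared randomness," arXiv:1411.3603.

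[15] S. Kundu and O. Lalonde, "Non-local games and communication complexity with noisy entanglement," arXiv:2609.05122.

[16] R. Ahlswede and P. Gács, "Spreading of sets in product spaces and hypercontraction of the Markov operator," *Ann. Probab.*, vol. 4, no. 6, 1976.

[17] R. O'Donnell, M. Saks, O. Schramm, and R. Servedio, "Every decision tree has an influential variable," in *Proc. IEEE FOCS*, 2005.
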